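\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\symm}{\mathbf{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{S}_{R}}
\newcommand{\cRw}{\widetilde{\mathcal{S}}_{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PAP}{\Pi A \Pi^T}
\newcommand{\slim}{s_{\mathrm{lim}}}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}
\title{Robust Seriation and Robust 2-SUM: a Proof by Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust seriation asks for an ordering that brings a similarity matrix as close as possible to a strong Robinson matrix. The main theorem of Recanati, Servant, Vert and d'Aspremont concerns binary $n\times n$ matrices made of a full band of width $\delta$ and at most $n-\delta-1$ further ones. It states that the ordering which displays the band is optimal both for robust seriation in $\ell_1$ norm and for a truncated 2-SUM problem. We prove this in a few lines, by pairing ones far from the diagonal with zeros close to it. The pairing replaces the linear program, the total unimodularity argument and the case analysis of the original proof. We then show that the bound $n-\delta-1$ is sharp. We use the definition of strong Robinson matrices as originally stated, and show that the theorem is false for a looser variant which also appears in that work.
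\end{abstract}

\maketitle

\section{Introduction}
Seriation is the task of arranging $n$ objects on a line, from their pairwise similarities alone, so that similar objects end up close together. It goes back to the dating of archaeological deposits \citep{Robi51}, and is used today to lay out the reads in genome assembly \citep{Reca17}. A good arrangement is one in which the similarity matrix decays away from its diagonal. \citet[Definition~1.1]{Reca18} formalize this decay as follows, where $\symm_n$ stands for the real symmetric $n\times n$ matrices.

\begin{definition}\label{def:strongR}
A matrix $S\in\symm_n$ is a strong-R-matrix if $S_{ij}\le S_{kl}$ whenever $|i-j|\ge|k-l|$.
\end{definition}

These matrices form a set $\cR$. Because $|i-j|=|k-l|$ is allowed, they are constant along each diagonal. An ordinary R-matrix, or Robinson matrix, need only decay within each row and column.

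Let $\cP$ be the set of orderings of the $n$ objects. We describe an ordering by the vector $\pi$, where $\pi_i$ is the position of object $i$, or by the permutation matrix $\Pi$ that moves each object to its position, so that $(\PAP)_{\pi_i\pi_j}=A_{ij}$. We call $\PAP$ a \emph{reordering} of $A$. We write $\|A\|_1=\sum_{i,j}|A_{ij}|$, and $\nnz(A)$ for the number of nonzero entries of $A$.

The case where some reordering of $A$ is an R-matrix is well understood. \citet{Atki98} find such a reordering by a spectral method. \citet{Foge13} showed, for a subclass of these matrices, that it minimizes the 2-SUM objective $\sum_{i,j}A_{ij}|\pi_i-\pi_j|^2$. \citet{Laur15} extended this to all R-matrices and all nondecreasing functions of $|\pi_i-\pi_j|$.

\citet[Proposition~2.2]{Reca18} give a counterpart for band matrices corrupted by outliers, and theirs is the only proof of it that we know. They first show that a binary matrix has a binary $\ell_1$ projection on the strong-R-matrices, by reducing the projection to a linear program with totally unimodular constraints (their Lemma~7.2). They then describe the binary candidates and bound the error in cases, according to the bandwidth of the candidate.

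The argument given here never computes a projection. It rests on a standard idea from monotonicity testing: disjoint pairs that violate an order constraint give a lower bound on the distance to monotonicity. See \citet{Dodi99} and \citet{Fisc02}, and \citet{Berm14} for the $\ell_1$ distance. In seriation, \citet[Lemma~2.3]{Ghan18} likewise bound the $\ell_1$ distance to the R-matrices from below by summing violations. Our observation is that, in the band model, counting the ones already produces enough disjoint pairs to give the exact optimal value.

Section~\ref{sec:robust} states and proves the theorem, using no outside result. Section~\ref{sec:limits}, which that proof does not need, describes the sets of optimal orderings and shows that the bound on the number of outliers is sharp. It also treats a discrepancy in \citet{Reca18}. Their informal description and their proof let the entries of a strong-R-matrix vary along a diagonal, which Definition~\ref{def:strongR} does not. We show that the theorem fails under that reading.

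\section{Robust Seriation}\label{sec:robust}
For a given $A\in\symm_n$, the $\ell_1$ version of the problem introduced by \citet{Reca18} reads
\begin{equation}\tag{Robust Seriation}\label{eq:RS}
\begin{array}{ll}
\mbox{minimize} & \|S-\PAP\|_1\\
\mbox{subject to} & \Pi\in\cP,\quad S\in\cR.
\end{array}
\end{equation}
An ordering $\Pi$ solves this problem if $(\Pi,S)$ is optimal for some $S$.

\subsection{Band Matrices with Outliers}
When sequencing reads are listed in their true order, overlaps between neighbors fill a band around the diagonal, while repeated regions of the genome create a few entries elsewhere. To state the resulting model \citep[Definition~2.1]{Reca18}, set
\[
D_k=\bigl\{(i,j)\in\{1,\dots,n\}^2 : |i-j|\le k\bigr\},
\]
and let $E_k\in\cR$ be the matrix equal to one on $D_k$ and to zero elsewhere.

\begin{definition}\label{def:model}
For integers $0\le\delta\le n-1$ and $s\ge0$, the class $\cM_n(\delta,s)$ consists of the symmetric matrices in $\{0,1\}^{n\times n}$ that equal one on $D_\delta$ and have exactly $s$ ones outside $D_\delta$.
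\end{definition}

By symmetry, $s$ is even. Put $\slim=n-\delta-1$. Widening the band by one adds two diagonals of this length, so
\begin{equation}\label{eq:count}
|D_{\delta+1}|=|D_\delta|+2\slim .
\end{equation}

\subsection{Robust 2-SUM}
Capping the 2-SUM penalty at a level $\lambda\ge0$ limits the influence of each outlier, and leads to
\begin{equation}\tag{R2SUM($\lambda$)}\label{eq:R2SUM}
\begin{array}{ll}
\mbox{minimize} & \sum_{i,j=1}^n A_{ij}\min(\lambda,|\pi_i-\pi_j|^2)\\
\mbox{subject to} & \pi\in\cP.
\end{array}
\end{equation}
The main result links this problem to \ref{eq:RS}.

\begin{proposition}[{\citealp[Proposition~2.2]{Reca18}}]\label{prop:main}
Let $A\in\symm_n$ and $\Pi\in\cP$ satisfy $\PAP\in\cM_n(\delta,s)$, with $s\le\slim$. Then $\Pi$ solves \ref{eq:RS}, and it solves \ref{eq:R2SUM} for $\lambda=\delta^2$.
\end{proposition}

\begin{proof}
Let $B$ be any reordering of $A$. It is a binary matrix with $|D_\delta|+s$ ones.

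\emph{Robust Seriation.} The matrix $B$ has at least $s$ ones outside $D_\delta$. By \eqref{eq:count}, it has at least $2\slim-s\ge s$ zeros inside $D_{\delta+1}$. Choose $s$ of these ones, at positions $u_1,\dots,u_s$, and $s$ of these zeros, at positions $v_1,\dots,v_s$. We have $|i-j|\ge\delta+1$ at $u_r$ and $|i-j|\le\delta+1$ at $v_r$, so every $S\in\cR$ satisfies $S_{u_r}\le S_{v_r}$. As the $2s$ positions are distinct,
\begin{equation}\label{eq:pair}
\|S-B\|_1\;\ge\;\sum_{r=1}^{s}\bigl((1-S_{u_r})+S_{v_r}\bigr)\;\ge\; s .
\end{equation}
The value $s$ is attained by $B=\PAP$ and $S=E_\delta$.

\emph{Robust 2-SUM.} The weights $w_{ij}=\max(0,\lambda-|i-j|^2)$ are nonnegative and vanish outside $D_\delta$. The ordering that produces $B$ has objective value
\begin{equation}\label{eq:weights}
\sum_{i,j}B_{ij}(\lambda-w_{ij})\;\ge\;\lambda\nnz(A)-\sum_{i,j}w_{ij}.
\end{equation}
The right-hand side does not depend on the ordering. It is attained by $B=\PAP$, which equals one on $D_\delta$.
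\end{proof}

The second half is the original observation that the true ordering fills the cheapest positions, written as a single inequality. The simplification lies in \eqref{eq:pair}. It holds for all real matrices $S\in\cR$ at once, so there is no need to know that a nearest one is binary, or what its bandwidth is.

\section{Optimal Orderings and Sharpness}\label{sec:limits}
The same two inequalities identify the optimal orderings and show where Proposition~\ref{prop:main} stops being true.

\subsection{Equivalence of the Two Problems}
Proposition~\ref{prop:main} provides a common solution, but the two solution sets can differ. For instance, when $\lambda=\delta^2=1$, every ordering solves \ref{eq:R2SUM}. A slightly larger $\lambda$ removes this degeneracy.

\begin{proposition}\label{prop:all}
Let $s\le\slim$ and $\delta^2<\lambda\le(\delta+1)^2$, and suppose that $\cP^*=\{\Pi\in\cP:\PAP\in\cM_n(\delta,s)\}$ is nonempty. Then the solution set of \ref{eq:R2SUM} is $\cP^*$, so each of its solutions solves \ref{eq:RS}. If $s<\slim$, the two problems have the same optimal orderings.
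\end{proposition}

\begin{proof}
For these $\lambda$, the weights $w_{ij}$ are positive exactly on $D_\delta$. Hence \eqref{eq:weights} is an equality if and only if $B$ equals one on $D_\delta$, that is, $B\in\cM_n(\delta,s)$. Together with Proposition~\ref{prop:main}, this gives the first claim.

Now let $s<\slim$, and let $B\notin\cM_n(\delta,s)$ be a reordering of $A$. It has a zero in $D_\delta$, and therefore at least $s+1$ ones outside $D_\delta$. It also has at least $2\slim-s\ge s+1$ zeros inside $D_{\delta+1}$. Using $s+1$ pairs in \eqref{eq:pair} gives $\|S-B\|_1\ge s+1$ for all $S\in\cR$, which exceeds the optimal value $s$.
\end{proof}

\subsection{The Number of Outliers}\label{ssec:sharp}
Let $\delta\ge1$, and let $s$ be even with $4\le s\le2\slim$. Form $B^{(s)}$ from $E_\delta$ by adding ones at $(i,i+\delta+1)$ and $(i+\delta+1,i)$ for $1\le i\le s/2$. Let $A^{(s)}$ be the reordering of $B^{(s)}$ that exchanges objects $1$ and $2$.

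The ones in the first row of $B^{(s)}$ occupy columns $1,\dots,\delta+2$, and those in the second row occupy columns $1,\dots,\delta+3$. The exchange therefore moves the one at $(2,\delta+3)$ to $(1,\delta+3)$, does the same to its mirror image, and changes nothing else. In particular $A^{(s)}\in\cM_n(\delta,s)$.

\begin{proposition}\label{prop:sharp}
Let $\delta\ge1$ and $\slim\ge2$, and let $s$ be even with $\slim<s\le2\slim$. Then the identity does not solve \ref{eq:RS} for $A^{(s)}\in\cM_n(\delta,s)$.
\end{proposition}

\begin{proof}
The hypotheses give $s\ge4$, so $A^{(s)}$ is defined. Put $q=2\slim-s$, so that $q<s$. The reordering $B^{(s)}$ is at distance $q$ from $E_{\delta+1}\in\cR$. The matrix $A^{(s)}$ has $s\ge q+1$ ones outside $D_\delta$ and $q+2$ zeros inside $D_{\delta+1}$. Using $q+1$ pairs in \eqref{eq:pair} shows that it is at distance at least $q+1$ from $\cR$.
\end{proof}

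Thus, for $\delta\ge1$ and $\slim\ge2$, Proposition~\ref{prop:main} fails at the first even value of $s$ above $\slim$.

\subsection{The Definition of Strong-R-Matrices}
Let $\cRw\supseteq\cR$ be the class obtained by imposing the inequality of Definition~\ref{def:strongR} only when $|i-j|>|k-l|$. This is the looser variant mentioned in the introduction.

\begin{proposition}\label{prop:loose}
If $\cR$ is replaced by $\cRw$ in \ref{eq:RS}, then Proposition~\ref{prop:main} is false for $s=4$, every $\delta\ge1$ and every $n\ge\delta+5$.
\end{proposition}

\begin{proof}
Here $4\le\slim$, so $A=A^{(4)}$ and the identity satisfy the hypotheses of Proposition~\ref{prop:main}. The reordering $B^{(4)}$ is binary, equals one on $D_\delta$ and vanishes outside $D_{\delta+1}$. It thus lies in $\cRw$, and the optimal value is zero. But $A_{1,\delta+3}=1>0=A_{2,\delta+3}$, so $A\notin\cRw$ and the identity does not attain this value.
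\end{proof}

For $n=6$ and $\delta=1$, the two matrices are
\[
A^{(4)}=\begin{pmatrix}
1&1&1&1&0&0\\
1&1&1&0&0&0\\
1&1&1&1&0&0\\
1&0&1&1&1&0\\
0&0&0&1&1&1\\
0&0&0&0&1&1
\end{pmatrix},
\qquad
B^{(4)}=\begin{pmatrix}
1&1&1&0&0&0\\
1&1&1&1&0&0\\
1&1&1&1&0&0\\
0&1&1&1&1&0\\
0&0&0&1&1&1\\
0&0&0&0&1&1
\end{pmatrix}.
\]
The step affected in \citet{Reca18} is the bound $n_{\mathrm{out}}(k)\ge s$ for $k\le\delta$, where $n_{\mathrm{out}}(k)$ counts the ones of a reordering outside $D_{k+1}$. For $B^{(4)}$ and $k=\delta$, this count is zero.

Only the positions with $|i-j|=\delta+1$ are responsible for the failure. Indeed, \eqref{eq:pair} uses nothing about $S$ except that $S_u\le S_v$ for $u\notin D_\delta$ and $v\in D_{\delta+1}$. Proposition~\ref{prop:main} therefore remains true, with the same proof, when $S$ ranges over all matrices of $\cRw$ that are constant on these positions.

\section{Conclusion}
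The optimality of the true ordering in the band model comes down to a count. With $s\le n-\delta-1$ outliers, every reordering contains $s$ disjoint pairs in which a one lies at least as far from the diagonal as a zero. Each pair costs at least one unit to repair, and erasing the outliers in the true ordering costs exactly $s$. The same count gives the set of optimal orderings below the threshold and shows that the threshold cannot be raised.

\end{document}
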